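# A short proof of the error estimates for local solutions of a semilinear elliptic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a distributed control problem with box constraints and a quadratic control cost, governed by a monotone semilinear elliptic equation on a convex $C^{1,1}$ domain in two or three dimensions. Controls are discretized by piecewise constant and states by piecewise linear functions on quasi-uniform meshes. Casas and Tröltzsch showed that a local solution satisfying a second-order sufficient condition is approximated by discrete local solutions, and they estimated the error in $L^2$ and $L^\infty$. We derive existence and both estimates from one pointwise inequality, with no preliminary convergence proof. The order obtained is $h$ in both norms and both dimensions.

**Keywords:** Optimal control, semilinear elliptic equation, local solutions, finite elements, maximum-norm error estimates.

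**AMS Subject Classification:** 49K20, 49M25, 65N15, 65N30.

## 1 Introduction

This note concerns the numerical approximation of the problem

$$(P)\qquad \min\ J(u)=\frac12\int_\Omega\{(y(u)-y_d)^2+\nu u^2\}\,dx,\qquad u\in U^{ad},$$

where $U^{ad}=\{u\in L^\infty(\Omega)\mid \alpha\le u\le\beta \text{ a.e.}\}$ and the state $y=y(u)$ solves

$$Ay+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}$$

Here $Ay=-\sum_{i,j=1}^nD_j(a_{ij}D_iy)$, $y_d\in L^\infty(\Omega)$, $\alpha<\beta$ and $\nu>0$. The assumptions on the data and the meshes are listed in Sections 2 and 4.1.

Error analysis for linear-quadratic problems of this kind goes back to Falk (1973) and Geveci (1979). Semilinear equations were treated by Arada, Casas and Tröltzsch (2002). The result we are interested in is the main theorem of Casas and Tröltzsch (2002). Let $\bar u$ be a local solution of (P) that satisfies the second-order condition (SSC) of Section 3. Then, for small $h$, the discrete problems $(P_h)$ have local solutions $\bar u_h$ with

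$$\|\bar u-\bar u_h\|_{L^2(\Omega)}\le Ch,\qquad \|\bar u-\bar u_h\|_{L^\infty(\Omega)}\le Ch^\lambda .$$

The exponent is $\lambda=1$ if $n=2$ or the mesh is of nonnegative type, and $\lambda=1/2$ otherwise.

The original proof first uses quadratic growth to show that the solutions of localized discrete problems converge, in value, in $L^2$ and in $L^\infty$. It then obtains the rate from a splitting of the error, estimates for $J_h''$ and a perturbed discrete variational inequality. For related and more general problems, Casas, Mateos and Tröltzsch (2005) and Casas and Tröltzsch (2012) shortened the second stage by means of a contradiction argument based on weak compactness. Convergence remains a separate step there, as it does in Pfefferer and Krumbiegel (2013). Rates can also be deduced from growth conditions on the objective; see Neitzel, Pfefferer and Rösch (2015) for state constraints and Jork (2023) for problems without control cost.

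The proof below has only one stage. Although $\bar u$ is not a discrete control, each of its values can be inserted in the discrete optimality condition of the corresponding cell. This remains true when the discrete problem is restricted to a small box around $\bar u$. We obtain a pointwise inequality for the error and use it three times:

- On the strongly active set it forces the error to vanish, so that (SSC) applies to the error itself.
- Integrated over $\Omega$, it gives the $L^2$ estimate.
- Read pointwise again, it gives the $L^\infty$ estimate, which shows that the box was inactive.

We need no growth condition, no comparison of objective values, no weak convergence, no second derivative of $J_h$ and no discrete comparison control. The conclusion is slightly stronger than the original one: $\lambda=1$ in all cases, for every discrete local solution in a fixed $L^2$-neighborhood of $\bar u$.

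Several ingredients have precedents. The localization by a box, and the fact that the error vanishes on the strongly active set, appear in Casas and Tröltzsch (2002). Testing the discrete inequality with the exact control is familiar from the variational discretization of Hinze (2005). Viewing a discrete solution as a solution of a perturbed continuous optimality system is the idea behind error estimates by metric subregularity; see Cibulka, Dontchev and Kruger (2018). Our contribution is to combine these ideas so that existence and rates follow together.

We quote only the well-posedness and regularity of the equations, the classical optimality conditions for (P), and textbook facts on linear finite elements. All estimates for the discrete state and adjoint state are proved here.

## 2 Assumptions and notation

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be open, bounded and convex, with boundary of class $C^{1,1}$. The coefficients $a_{ij}$ are Lipschitz on $\overline\Omega$ and satisfy $\sum a_{ij}(x)\xi_i\xi_j\ge m_0|\xi|^2$ for some $m_0>0$.

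**(A1)** *$f\in C^2(\mathbb R)$, $f'\ge0$, and $f''$ is Lipschitz on bounded sets.*

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $(\cdot,\cdot)$ for the inner product of $L^2(\Omega)$, and we put

$$a(y,\eta)=\int_\Omega\sum_{i,j=1}^na_{ij}D_iy\,D_j\eta\,dx,\qquad W=H_0^1(\Omega)\cap W^{2,10}(\Omega).$$

Functions in $W$ are Lipschitz, with constant at most $C\|w\|_W$. The formal adjoint $A^*$, with form $a^*(y,\eta)=a(\eta,y)$, satisfies the same assumptions as $A$. Hence every statement about $A$ or $a$ also holds for $A^*$ or $a^*$. The generic constant $C$ never depends on the mesh size $h$ or on the control $u\in U^{ad}$.

For $u\in U^{ad}$, equation (1.1) has a unique bounded weak solution, and

$$\|y(u)\|_W\le C; \tag{2.1}$$

see Bonnans and Casas (1995). Moreover, if $0\le b\le M$, $2\le p<\infty$ and $g\in L^p(\Omega)$, then the solution $w\in H_0^1(\Omega)$ of $Aw+bw=g$ satisfies

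$$\|w\|_{W^{2,p}(\Omega)}\le C\|g\|_p,\qquad\text{in particular}\quad\|w\|_\infty\le C\|g\|_2, \tag{2.2}$$

where $C$ depends on $b$ only through $M$. For $b=0$ this is Theorem 9.15 and Lemma 9.17 of Gilbarg and Trudinger (1983). In general, the energy estimate bounds $\|w\|_2$, and one applies the case $b=0$ to $Aw=g-bw$, first with exponent $2$ and then with exponent $p$.

## 3 Optimality conditions for the reference control

Local solutions are understood with respect to the $L^\infty$ norm. We fix a local solution $\bar u$ of (P), with state $\bar y$. Let $S$ and $S^*$ be the solution operators of $A+f'(\bar y)$ and $A^*+f'(\bar y)$ with zero boundary values. They are adjoint to each other in $L^2(\Omega)$. Put

$$\bar\varphi=S^*(\bar y-y_d)\in W,\qquad \bar d=\bar\varphi+\nu\bar u .$$

The classical first-order condition (Tröltzsch, 2010, Chapter 4) is

$$\bar d(x)\,(t-\bar u(x))\ge0\qquad\text{for all }t\in[\alpha,\beta]\text{ and a.a. }x\in\Omega. \tag{3.1}$$

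Equivalently, $\bar u=\mathrm{Proj}_{[\alpha,\beta]}(-\bar\varphi/\nu)$. Thus $\bar u$ is Lipschitz. The usual expression for the second derivative (same reference) can be written as

$$J''(\bar u)v^2=\nu\|v\|_2^2+(Kv,v),\qquad Kv:=S^*\big[(1-f''(\bar y)\bar\varphi)\,Sv\big].$$

By (2.2),

$$\|Kv\|_\infty\le C\|v\|_2. \tag{3.2}$$

We assume the same second-order condition as Casas and Tröltzsch (2002).

**(SSC)** *There are $\delta,\tau>0$ such that $J''(\bar u)v^2\ge\delta\|v\|_2^2$ for every $v\in L^\infty(\Omega)$ with*

$$v\ge0\ \text{ where }\bar u=\alpha,\qquad v\le0\ \text{ where }\bar u=\beta,\qquad v=0\ \text{ where }|\bar d|\ge\tau. \tag{3.3}$$

The hypotheses (A1), (SSC) and the mesh assumptions below are in force from now on.

## 4 Finite-element approximation: Basic results

### 4.1 The discrete problem

Let $(\mathcal T_h)_{0<h\le1}$ be a family of simplicial triangulations with maximal element diameter $h$.

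**(A2)** *The family is quasi-uniform: there is $\sigma>0$ such that each $T\in\mathcal T_h$ contains a ball of diameter $\sigma h$.*

The union $\overline\Omega_h$ of the elements is assumed to be convex, with its boundary vertices on $\Gamma$. The strip $\Omega\setminus\Omega_h$ then lies within distance $Ch^2$ of $\Gamma$. As usual, the pieces of this strip are attached to the adjacent boundary elements. This gives a partition of $\Omega$ into cells $\hat T$ of diameter at most $Ch$ whose parts in $\Omega_h$ are the elements $T$.

Let $U_h$ consist of the functions that are constant on each $\hat T$, and let $U_h^{ad}=U_h\cap U^{ad}$. Let $V_h\subset H_0^1(\Omega)$ consist of the continuous functions that are affine on each $T$ and vanish outside $\Omega_h$. For $u\in U_h$, the discrete state $y_h=y_h(u)\in V_h$ and the discrete adjoint state $\varphi_h=\varphi_h(u)\in V_h$ are defined by

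$$a(y_h,\eta)+(f(y_h),\eta)=(u,\eta)\qquad\forall\,\eta\in V_h, \tag{4.1}$$

$$a(\eta,\varphi_h)+(f'(y_h)\varphi_h,\eta)=(y_h-y_d,\eta)\qquad\forall\,\eta\in V_h. \tag{4.2}$$

The left side of (4.1) is a strongly monotone $C^1$ map on a finite-dimensional space. Hence $y_h(u)$ exists, is unique, and is a $C^1$ function of $u$. The discrete problem is

$$(P_h)\qquad\min\ J_h(u)=\frac12\int_{\Omega_h}\{(y_h(u)-y_d)^2+\nu u^2\}\,dx,\qquad u\in U_h^{ad}.$$

We use three operators. The first is the averaging operator $\Pi_h$, given by $(\Pi_hw)|_{\hat T}=|T|^{-1}\int_Tw\,dx$. It does not increase the maximum norm, and $\|w-\Pi_hw\|_\infty\le Ch\|w\|_W$. The second is the nodal interpolation $I_h$ into $V_h$. The third is the Ritz projection $R_h$, defined by $a(w-R_hw,\eta)=0$ for all $\eta\in V_h$.

The following estimates are standard (Ciarlet, 1978; for curved boundaries, Raviart and Thomas, 1983, Section 5.2). For $2\le p<\infty$,

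$$\|w-I_hw\|_{L^p(T)}+h\|\nabla(w-I_hw)\|_{L^p(T)}\le Ch^2\|D^2w\|_{L^p(T)}\qquad\forall\,w\in W^{2,p}(T), \tag{4.3}$$

$$\|\eta\|_\infty\le Ch^{-n/p}\|\eta\|_p,\qquad\|\nabla\eta\|_2\le Ch^{-1}\|\eta\|_2\qquad\forall\,\eta\in V_h, \tag{4.4}$$

$$\|w-R_hw\|_2\le Ch^2\|w\|_{H^2(\Omega)}\qquad\forall\,w\in H^2(\Omega)\cap H_0^1(\Omega). \tag{4.5}$$

Estimate (4.5) is the Aubin–Nitsche estimate. The boundary strip enters it only through the trace bound $\|\nabla w\|_{L^2(\Omega\setminus\Omega_h)}\le Ch\|w\|_{H^2(\Omega)}$.

### 4.2 A pointwise inequality for discrete local solutions

**Lemma 4.1** *For each $T\in\mathcal T_h$, let $E_T\subset[\alpha,\beta]$ be an interval containing all values of $\bar u$ on $\hat T$. If $u$ is a local minimizer of $J_h$ on the set $\{u\in U_h\mid u|_{\hat T}\in E_T\ \forall\,T\}$, then*

$$\big(\Pi_h\varphi_h(u)+\nu u\big)(\bar u-u)\ge0\qquad\text{a.e. in }\Omega. \tag{4.6}$$

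*Proof.* Let $u_T$ be the value of $u$ on $\hat T$. Differentiate (4.1) with respect to $u_T$ and test with $\varphi_h$, then test (4.2) with $\partial y_h/\partial u_T$. This gives

$$\frac{\partial J_h}{\partial u_T}=\int_T(\varphi_h+\nu u)\,dx=|T|\,(\Pi_h\varphi_h+\nu u)|_{\hat T}.$$

By minimality, the product of this number with $t-u_T$ is nonnegative for every $t\in E_T$. Take $t=\bar u(x)$ with $x\in\hat T$. ∎

### 4.3 Estimates for the state and the adjoint state

We need only first-order accuracy in the maximum norm. Much sharper results for $R_h$ are known, see e.g. Rannacher and Scott (1982), but the following one has an elementary proof. For $n=3$ it is a simple instance of the weighted-norm technique of Natterer (1975), combined with the superapproximation device of Nitsche and Schatz (1974).

**Lemma 4.2** *For all $w\in W$, $\ \|w-R_hw\|_\infty\le Ch\|w\|_W$.*

*Proof.* Since $w$ is Lipschitz and vanishes on $\Gamma$, we have $\|w-I_hw\|_\infty\le Ch\|w\|_W$. It remains to estimate $R_hw-I_hw$. By (4.3)–(4.5),

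$$\|R_hw-I_hw\|_\infty\le Ch^{2-n/2}\|w\|_{H^2(\Omega)}\qquad\forall\,w\in H^2(\Omega)\cap H^1_0(\Omega). \tag{4.7}$$

This settles the case $n=2$.

Let $n=3$. Fix a vertex $x_0$, and define $G\in V_h$ by $a(\eta,G)=\eta(x_0)$ for all $\eta\in V_h$. Let $q\in H_0^1(\Omega)$ solve $Aq=G$. By (4.7) and (2.2),

$$\|G\|_2^2=a(q,G)=a(R_hq,G)=(R_hq)(x_0)\le C\|q\|_{H^2(\Omega)}\le C\|G\|_2,$$

so $\|G\|_2\le C$.

Put $\omega(x)=|x-x_0|$, $\zeta=\omega^2G$ and $X=\|\omega\nabla G\|_2$. We have $a(I_h\zeta,G)=\zeta(x_0)=0$. Since $G$ is affine on each element, $|D^2\zeta|\le C(|G|+\omega|\nabla G|)$ there. Ellipticity, (4.3) and (4.4) now yield

$$m_0X^2-C\|G\|_2X\le a(\zeta,G)=a(\zeta-I_h\zeta,G)\le Ch(\|G\|_2+X)\|\nabla G\|_2\le C(1+X).$$

Hence $X\le C$. Finally, by Hölder's inequality and (4.3),

$$|(R_hw-I_hw)(x_0)|=|a(w-I_hw,G)|\le C\|\nabla(w-I_hw)\|_{L^{10}(\Omega_h)}\|\omega^{-1}\|_{5/2}\,X\le Ch\|w\|_W,$$

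because $\|\omega^{-1}\|_{5/2}$ is bounded independently of $x_0$ in three dimensions. ∎

The next lemma covers both the state equation and the adjoint equation.

**Lemma 4.3** *Let $F(x,s)$ be continuous on $\overline\Omega\times\mathbb R$, nondecreasing in $s$, and Lipschitz in $s$ on bounded sets, uniformly in $x$. Suppose that $w\in W$ and $w_h\in V_h$ satisfy*

$$a(w-w_h,\eta)+(F(\cdot,w)-F(\cdot,w_h),\eta)=0\qquad\forall\,\eta\in V_h.$$

*Then $\|w-w_h\|_\infty\le Ch$, where $C$ depends on $w$ and $F$ only through bounds for $\|w\|_W$ and for the Lipschitz constants.*

*Proof.* Put $e=w_h-R_hw$. By Lemma 4.2, $R_hw$ is uniformly bounded. Monotonicity and (4.5) give

$$a(e,e)=(F(\cdot,w)-F(\cdot,w_h),e)\le(F(\cdot,w)-F(\cdot,R_hw),e)\le Ch^2\|e\|_2.$$

Thus $\|e\|_6\le C\|\nabla e\|_2\le Ch^2$, and (4.4) gives $\|e\|_\infty\le Ch^{3/2}$. The claim follows from Lemma 4.2. ∎

We can now linearize the discrete adjoint state at $\bar u$.

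**Lemma 4.4** *Let $u\in U_h^{ad}$ and $v=u-\bar u$. Then*

$$\Pi_h\varphi_h(u)=\bar\varphi+Kv+\rho,\qquad\|\rho\|_\infty\le C(h+\|v\|_2^2). \tag{4.8}$$

*Proof.* Put $\theta=h+\|v\|_2^2$, and let $O(t)$ denote a function whose maximum norm is at most $Ct$.

*The state.* With $y=y(u)$ we have

$$A(y-\bar y)+b\,(y-\bar y)=v,\qquad b=\int_0^1f'(\bar y+s(y-\bar y))\,ds,$$

and $0\le b\le C$ by (2.1). So (2.2) gives $y-\bar y=O(\|v\|_2)$. Then $b-f'(\bar y)=O(\|v\|_2)$ as well, and

$$y-\bar y=Sv-S[(b-f'(\bar y))(y-\bar y)]=Sv+O(\|v\|_2^2).$$

Lemma 4.3 with $F=f$ shows that $y_h=y+O(h)$. In particular, $y_h$ is uniformly bounded, and $z=y_h-\bar y$ satisfies

$$z=Sv+O(\theta),\qquad\|z\|_\infty^2\le C\theta. \tag{4.9}$$

*The adjoint state.* Let $\psi\in H_0^1(\Omega)$ solve $A^*\psi+f'(y_h)\psi=y_h-y_d$. By (2.2), $\|\psi\|_W\le C$. Lemma 4.3, applied with $a^*$ and $F(x,s)=f'(y_h(x))s$, gives $\varphi_h=\psi+O(h)$. Hence $\Pi_h\varphi_h=\psi+O(h)$.

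Subtracting the equations for $\psi$ and $\bar\varphi$, we find

$$\psi-\bar\varphi=S^*\big[z-(f'(y_h)-f'(\bar y))\psi\big].$$

This shows first that $\psi=\bar\varphi+O(\|z\|_\infty)$. Since $f'(y_h)-f'(\bar y)=f''(\bar y)z+O(\|z\|_\infty^2)$, the bracket therefore equals $(1-f''(\bar y)\bar\varphi)z+O(\|z\|_\infty^2)$. By (4.9), $\psi-\bar\varphi=Kv+O(\theta)$. ∎

## 5 Existence and error estimates for discrete local solutions

**Lemma 5.1** *There are $r,h_1,C>0$ with the following property. If $h\le h_1$ and $u\in U_h^{ad}$ satisfies (4.6) and $\|u-\bar u\|_2\le r$, then $\|u-\bar u\|_\infty\le Ch$.*

*Proof.* Let $v=u-\bar u$. By (4.8), inequality (4.6) reads $(\bar d+\nu v+Kv+\rho)\,v\le0$. By (3.1), $\bar d\,v=|\bar d|\,|v|$. Therefore

$$|\bar d|\,|v|+\nu v^2\le-(Kv+\rho)\,v\qquad\text{a.e. in }\Omega. \tag{5.1}$$

Since $v$ is uniformly bounded, (3.2) and (4.8) give

$$\|Kv+\rho\|_\infty\le C(h+\|v\|_2). \tag{5.2}$$

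Choose $r$ and $h_1$ so small that the right side of (5.2) is less than $\tau$. Then (5.1) forces $v=0$ wherever $|\bar d|\ge\tau$. The sign conditions in (3.3) hold because $u\in U^{ad}$. Thus (SSC) applies to $v$.

Integrating (5.1), we obtain

$$\delta\|v\|_2^2\le\nu\|v\|_2^2+(Kv,v)\le-(\rho,v)\le C(h+r\|v\|_2)\|v\|_2.$$

The last constant does not depend on $r$. After decreasing $r$ so that $Cr\le\delta/2$, we get $\|v\|_2\le Ch$.

Returning to (5.1) and (5.2), we conclude that $\nu\|v\|_\infty\le\|Kv+\rho\|_\infty\le Ch$. ∎

**Theorem 5.1** *Let the assumptions of Sections 2 and 4.1 hold, and let $\bar u$ be a local solution of (P) satisfying (SSC). There are $r,h_0,C>0$ such that, for every $h\le h_0$:*

*(i) Problem $(P_h)$ has a local solution $\bar u_h$ with $\|\bar u-\bar u_h\|_2\le r$.*

*(ii) Every local solution $\bar u_h$ of $(P_h)$ with $\|\bar u-\bar u_h\|_2\le r$ satisfies*

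$$\|\bar u-\bar u_h\|_2+\|\bar u-\bar u_h\|_\infty\le Ch.$$

*Proof.* Take $r$ from Lemma 5.1 and $h_0\le h_1$. Assertion (ii) follows from Lemma 4.1 with $E_T=[\alpha,\beta]$ and from Lemma 5.1.

For (i), put $\varepsilon=r|\Omega|^{-1/2}$ and $B_h=\{u\in U_h^{ad}\mid\|u-\bar u\|_\infty\le\varepsilon\}$. This set is the product of the compact intervals

$$E_T=\{t\in[\alpha,\beta]\mid|t-\bar u(x)|\le\varepsilon\ \ \forall\,x\in\hat T\}.$$

If $h_0$ is small, the Lipschitz function $\bar u$ oscillates by at most $\varepsilon$ on each cell. Then $E_T$ contains all values of $\bar u$ on $\hat T$. In particular, $B_h$ is nonempty, so $J_h$ attains its minimum over $B_h$ at some $\bar u_h$, and $\|\bar u_h-\bar u\|_2\le r$.

Lemmas 4.1 and 5.1 give $\|\bar u_h-\bar u\|_\infty\le Ch$, which is at most $\varepsilon/2$ if $h_0$ is small. Consequently, $B_h$ contains every $u\in U_h^{ad}$ with $\|u-\bar u_h\|_\infty\le\varepsilon/2$. Hence $\bar u_h$ is a local solution of $(P_h)$. ∎

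**Remark.** Part (ii) applies to any family of discrete local solutions that converges to $\bar u$ in $L^2(\Omega)$, and so in particular to the family considered by Casas and Tröltzsch (2002). Since $h\le h^\lambda$, Theorem 5.1 contains their existence result and their Theorems 5.1 and 5.2.
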